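\documentclass[leqno]{article}
\usepackage{amsmath,amsthm,amssymb,times}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{THEOREM}[section]
\newtheorem{lemma}{LEMMA}[section]
\newtheorem{definition}{DEFINITION}[section]
\newtheorem{remark}{REMARK}[section]
\newtheorem{proposition}{PROPOSITION}[section]

\begin{document}

\title{A Scalar Proof of the Neighborhood Test Theorem for Extrinsic Means on Hilbert Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In order to test hypotheses about mean shapes of contours, Ellingson, Patrangenaru and Ruymgaart introduced a one-sample statistic for extrinsic means on Hilbert manifolds. We give a short and complete proof of their main theorem, that this statistic is asymptotically standard normal. The statistic is compared directly with the Student statistic of a real sample, so that no limit theorem on a Hilbert space or on a manifold is used. The geometry reduces to the implicit function theorem and the fact that a surjective self-adjoint operator is invertible. We then verify the regularity assumptions for every nonfocal distribution of shapes, and show by examples that they cannot be dropped in general.
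\end{abstract}

\section{Introduction}

The aim of this paper is to simplify the proof of the main result of Ellingson, Patrangenaru and Ruymgaart (2013) \cite[Theorem 2.2]{EPR}. That result concerns the hypothesis that the extrinsic mean of a distribution on an embedded Hilbert manifold lies within distance $\delta$ of a given point. It states that the studentized squared distance is asymptotically standard normal on the boundary of the hypothesis.

We first review the earlier work. Neighborhood hypotheses were used by Munk and Dette (1998) \cite{MD} in regression, and by Munk et al.\ (2008) \cite{MPPPR} for means in a Hilbert space. The large sample theory of extrinsic means in finite dimensions is due to Bhattacharya and Patrangenaru (2005) \cite{BP}. The proof in \cite{EPR}, which is the only one known to us, combines these two lines. It rests on a central limit theorem for extrinsic means on Hilbert manifolds, on a delta method for maps between such manifolds, and on consistent estimation of a tangent vector and of the covariance along it. The first is stated by analogy with \cite{BP} and the second is left to the reader. The third is asserted, and requires control of the differential of the nearest point projection as its base point moves.

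Smoothness of that projection has its own literature, in which the use of the implicit function theorem is standard. Holmes (1973) \cite{Ho} treated convex bodies in Hilbert space. Abatzoglou (1978) \cite{Ab}, Dudek and Holly (1994) \cite{DH}, and Leobacher and Steinicke (2021) \cite{LS} treated submanifolds of $\mathbb R^d$. The main task is to show that the relevant derivative is invertible. In \cite{LS} this is deduced from uniqueness of nearest points on an open set, by means of the shape operator and Brouwer's fixed point theorem, a finite dimensional tool.

Two observations allow us to bypass all of these results. First, the definition of the extrinsic covariance already involves the differential of the projection at one point, and this differential supplies the required inverse. Second, the denominator of the statistic is exactly the sample standard deviation of one linear functional of the embedded data, so there are no tangent spaces or covariance operators to compare. What remains is the classical approximation of a smooth function of a sample mean by a real linear statistic; see Pinelis and Molzon (2016) \cite{PM} for refined versions of that device. We quote only the central limit theorem and law of large numbers for real variables, Slutsky's lemma, and calculus in Banach spaces.

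Section 2 contains the theorem and its entire proof. The other sections are complements: Section 3 treats mean shapes, Section 4 gives two counterexamples, and Section 5 is a brief discussion.

\section{The neighborhood test on a Hilbert manifold}

Let $j$ embed a Hilbert manifold $\mathcal M$ as a closed submanifold $M=j(\mathcal M)$ of a separable real Hilbert space $\mathbb H$. The order of differentiability is not specified in \cite{EPR}. We take it to be $C^2$, since Example \ref{ex:c2} shows that the theorem fails for manifolds that are only twice differentiable. As in \cite{EPR}, the differential of $j$ identifies each tangent space of $\mathcal M$, with its scalar product, with a closed subspace $T_pM$ of $\mathbb H$. We write $\tan_p$ for the orthogonal projection onto $T_pM$.

A submanifold is locally a graph over its tangent space. That is, $q\mapsto\tan_p(q-p)$ maps a neighborhood of $p$ in $M$ onto an open ball $V\subset T_pM$ about $0$, and has a $C^2$ inverse
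\begin{equation}\label{chart}
\psi:V\to M,\qquad \psi(0)=p,\qquad d_0\psi=\text{the inclusion of $T_pM$ in $\mathbb H$}.
\end{equation}
Differentiability at a point is meant in the sense of Fr\'echet, for a function defined on a neighborhood of that point, as in \cite[Definition 2.1]{EPR}.

We use the implicit function theorem in the following form (Dieudonn\'e (1969) \cite[10.2.1]{Di}). If $F(u,x)$ is a $C^1$ map between Banach spaces, $F(u_0,x_0)=0$, and $\partial_uF(u_0,x_0)$ is bijective, then the zeros of $F$ near $(u_0,x_0)$ form the graph of a $C^1$ function of $x$ defined near $x_0$.

\subsection{Extrinsic means and the nearest point projection}

For $x\in\mathbb H$, let $P(x)$ be the point of $M$ nearest to $x$, whenever there is exactly one. Let $X,X_1,X_2,\dots$ be i.i.d.\ random objects on $\mathcal M$ with $E\|j(X)\|^2<\infty$, and set
\[
Y=j(X),\quad Y_i=j(X_i),\quad \bar Y_n=\frac1n\sum_{i=1}^nY_i,\quad \mu=EY,\quad \tau^2=E\|Y-\mu\|^2 .
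\]
The Fr\'echet function is $E\|Y-q\|^2=\tau^2+\|q-\mu\|^2$, so its minimizers on $M$ are the points nearest to $\mu$. The definitions of \cite[Section 2.1]{EPR} therefore read as follows.

\begin{definition}
$X$ is {\em nonfocal} if $P(\mu)$ is defined. Its {\em extrinsic mean} is then $\mu_E=j^{-1}(P(\mu))$, and the {\em extrinsic sample mean} is $\hat\mu_E=j^{-1}(P(\bar Y_n))$. With $p=P(\mu)$, the {\em extrinsic covariance operator} $\Sigma_E$ is the covariance operator of $\tan_p d_\mu P(Y-\mu)$.
\end{definition}

Thus $X$ has an extrinsic covariance operator when $P$ is differentiable at the single point $\mu$. Nothing further has to be assumed about $P$.

\begin{lemma}\label{lem}
If $P$ is differentiable at $\mu$, then it is $C^1$ on an open ball $B$ about $\mu$.
\end{lemma}

\noindent{\bf Proof.}
Take $\psi$ as in \eqref{chart}, at $p=P(\mu)$. The gradient in $u$ of $f(u,x)=\frac12\|\psi(u)-x\|^2$ is the $C^1$ map
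\begin{equation}\label{F}
F(u,x)=(d_u\psi)^*(\psi(u)-x),
\end{equation}
and $\partial_xF(0,\mu)=-\tan_p$. The operator $A=\partial_uF(0,\mu)$ on $T_pM$ is a Hessian, hence self-adjoint.

Put $u(x)=\tan_p(P(x)-p)$. Since $P$ is continuous at $\mu$, we have $P(x)=\psi(u(x))$ for $x$ near $\mu$. Then $u(x)$ minimizes $f(\cdot,x)$, so $F(u(x),x)=0$. The chain rule at $x=\mu$ gives
\[
A\circ d_\mu u=\tan_p .
\]
Hence $A$ is onto, and $\ker A=(\operatorname{ran}A)^\perp=\{0\}$. By the implicit function theorem, the zeros of $F$ near $(0,\mu)$ form the graph of a $C^1$ function. As $u(x)\to0$ when $x\to\mu$, this function equals $u$ near $\mu$. So $P=\psi\circ u$ is $C^1$ there. \qed

\subsection{Asymptotic normality of the test statistic}

Fix $m_0\in\mathcal M$ and $\delta>0$, and put $a=j(m_0)$ and $\varphi(m)=\|j(m)-a\|^2$. The hypothesis $\varphi(\mu_E)\le\delta^2$ is to be tested against $\varphi(\mu_E)>\delta^2$. With $\hat p=P(\bar Y_n)$, the statistic of \cite{EPR} is
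\begin{equation}\label{T}
T_n=\frac{\sqrt n\,\{\varphi(\hat\mu_E)-\delta^2\}}{s_n},\qquad s_n^2=4\langle\hat\nu,S_{E,n}\hat\nu\rangle,\qquad \hat\nu=\tan_{\hat p}(a-\hat p),
\end{equation}
where
\[
S_{E,n}=\frac1n\sum_{i=1}^nW_i\otimes W_i,\qquad W_i=\tan_{\hat p}d_{\bar Y_n}P(Y_i-\bar Y_n),
\]
and $(y\otimes z)v=\langle v,z\rangle y$. The population counterparts are
\[
\nu=\tan_p(a-p),\qquad \sigma^2=4\langle\nu,\Sigma_E\nu\rangle .
\]
The null distribution is taken at points of the hypersurface $\varphi=\delta^2$ where $\Sigma_E$ is positive on the normal line. These points form the set called $\mathbf B_0^{\delta,X}$ in \cite{EPR}. The normal line is spanned by $\nu$, so the conditions are $\varphi(\mu_E)=\delta^2$ and $\sigma>0$.

\begin{theorem}[\cite{EPR}, Theorem 2.2]\label{main}
Let $X$ have extrinsic mean $\mu_E$ and extrinsic covariance operator $\Sigma_E$, with $\varphi(\mu_E)=\delta^2$ and $\sigma>0$. Then $T_n$ is defined with probability tending to one, and $T_n\to_d\mathcal N(0,1)$.
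\end{theorem}

\noindent{\bf Proof.}
By Lemma \ref{lem}, the function $g(x)=\|P(x)-a\|^2$ has a continuous gradient $w(x)$ on $B$. By independence, $E\|\bar Y_n-\mu\|^2=\tau^2/n$. Hence $\|\bar Y_n-\mu\|=O_p(n^{-1/2})$, and we may work on the event $\bar Y_n\in B$. Since $P$ takes values in $M$, every vector $d_xP(h)$ is tangent to $M$ at $P(x)$. Therefore
\begin{equation}\label{grad}
\langle w(x),h\rangle=-2\langle a-P(x),d_xP(h)\rangle
=-2\bigl\langle\tan_{P(x)}(a-P(x)),\,\tan_{P(x)}d_xP(h)\bigr\rangle .
\end{equation}

{\em The numerator.} By \eqref{grad} at $x=\mu$, the i.i.d.\ real variables $\xi_i=\langle w(\mu),Y_i-\mu\rangle$ have mean $0$ and variance $\sigma^2$. Differentiability of $g$ at $\mu$ gives
\begin{equation}\label{num}
\sqrt n\,\{\varphi(\hat\mu_E)-\delta^2\}=\sqrt n\,\{g(\bar Y_n)-g(\mu)\}=\sqrt n\,\bar\xi_n+o_p(1).
\end{equation}

{\em The denominator.} Define a seminorm on $\mathbb H$ by $|v|_n^2=\frac1n\sum_i\langle v,Y_i-\bar Y_n\rangle^2$. By \eqref{grad} at $x=\bar Y_n$ we have $s_n=|w(\bar Y_n)|_n$, while $\hat\sigma_n=|w(\mu)|_n$ is the sample standard deviation of $\xi_1,\dots,\xi_n$. By the triangle and Cauchy--Schwarz inequalities,
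\begin{equation}\label{den}
(s_n-\hat\sigma_n)^2\le\|w(\bar Y_n)-w(\mu)\|^2\cdot\frac1n\sum_{i=1}^n\|Y_i-\bar Y_n\|^2=o_p(1),
\end{equation}
because $w$ is continuous and the last factor has expectation at most $\tau^2$.

The real central limit theorem and law of large numbers give $\sqrt n\,\bar\xi_n\to_d\mathcal N(0,\sigma^2)$ and $\hat\sigma_n\to_p\sigma>0$. The theorem follows from \eqref{num}, \eqref{den} and Slutsky's lemma. \qed

\begin{remark}
The condition $\varphi(\mu_E)=\delta^2$ was used only to center \eqref{num}. For $\sigma>0$, the same proof shows that $T_n\to_p-\infty$ if $\varphi(\mu_E)<\delta^2$, and $T_n\to_p+\infty$ if $\varphi(\mu_E)>\delta^2$.
\end{remark}

\section{Application to Mean Shapes of Contours}

In applications one needs to know that $\Sigma_E$ exists. It is enough that the Fr\'echet function grows quadratically, which is the familiar second order condition of optimization theory.

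\begin{proposition}\label{growth}
Suppose that, for some $p\in M$ and $c>0$,
\begin{equation}\label{qg}
\|q-\mu\|^2-\|p-\mu\|^2\ge c\,\|q-p\|^2\qquad\text{for all }q\in M.
\end{equation}
Then $P$ is defined and $C^1$ near $\mu$.
\end{proposition}

\noindent{\bf Proof.}
Use $\psi,f,F,A$ from the proof of Lemma \ref{lem}. Since $\|\psi(u)-p\|\ge\|u\|$, inequality \eqref{qg} gives $F(0,\mu)=0$ and $A\ge cI$. After shrinking $V$, the function $f(\cdot,x)$ is strictly convex on $V$ for $x$ near $\mu$. The implicit function theorem provides a critical point $u(x)$ that is $C^1$ in $x$, and $\psi(u(x))$ is then the unique point of $\psi(V)$ nearest to $x$.

If $q\in M$ is at least as close to $x$ as $p$ is, then expanding $\|q-x\|^2\le\|p-x\|^2$ and using \eqref{qg} gives $c\|q-p\|^2\le2\langle x-\mu,q-p\rangle$. So $\|q-p\|\le2\|x-\mu\|/c$, and $q\in\psi(V)$ for $x$ near $\mu$. Hence $P(x)=\psi(u(x))$. \qed

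\medskip
In \cite{EPR}, the shape of a planar contour is a point of the projective space of a complex Hilbert space $\mathbf H$. What follows applies to a real $\mathbf H$ as well. The Veronese--Whitney (VW) embedding is $j([\gamma])=\gamma\otimes\gamma$ for $\|\gamma\|=1$, and $\mathbb H$ is the space of Hilbert--Schmidt operators, regarded as a real Hilbert space. The image of $j$ is a smooth submanifold. Indeed, near $e\otimes e$ it is parametrized by
\[
v\mapsto\frac{(e+v)\otimes(e+v)}{1+\|v\|^2},\qquad v\perp e .
\]
This map has the smooth inverse $q\mapsto qe/\langle qe,e\rangle-e$, and its differential at $0$ is $\sqrt2$ times an isometry.

\begin{proposition}\label{vw}
Every VW-nonfocal distribution has an extrinsic covariance operator. Hence $T_n\to_d\mathcal N(0,1)$ for every such distribution with $\varphi(\mu_E)=\delta^2$ and $\sigma>0$.
\end{proposition}

\noindent{\bf Proof.}
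Here $\|Y\|=1$, and $\mu$ is a positive operator of trace one. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues, $e$ a unit eigenvector for $\lambda_1$, and $p=e\otimes e$. For $q=\gamma\otimes\gamma\in M$,
\begin{align*}
\|q-\mu\|^2-\|p-\mu\|^2&=2(\lambda_1-\langle\mu\gamma,\gamma\rangle)\\
&\ge2(\lambda_1-\lambda_2)(1-|\langle\gamma,e\rangle|^2)=(\lambda_1-\lambda_2)\|q-p\|^2 .
\end{align*}
This computation is the curvature lemma of Vu and Lei (2012) \cite[Lemma 3.2.1]{VL}. Its first line shows that nonfocality forces $\lambda_1>\lambda_2$, so Proposition \ref{growth} applies. \qed

\begin{remark}
The limit laws for the sample mean itself \cite[Proposition 2.3 and Theorem 4.1]{EPR} were not needed above, but are easily recovered. The classical limit theorems in a separable Hilbert space state that $\bar Y_n\to\mu$ almost surely and $\sqrt n(\bar Y_n-\mu)\to_d\mathcal G$, where $\mathcal G$ is centered Gaussian with the covariance of $Y$. So whenever $\Sigma_E$ exists, $\hat\mu_E$ is almost surely defined for large $n$, and
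\[
\sqrt n\,(j(\hat\mu_E)-j(\mu_E))=d_\mu P\bigl(\sqrt n(\bar Y_n-\mu)\bigr)+o_p(1)\to_d d_\mu P(\mathcal G).
\]
By Lemma \ref{lem}, $d_{\bar Y_n}P\to d_\mu P$ in operator norm, so $d_{\bar Y_n}P(\mathcal G)$ has the same limit. By Proposition \ref{vw}, this covers all VW-nonfocal distributions.
\end{remark}

\section{The Role of the Regularity Assumptions}

We now show that Theorem \ref{main} becomes false if the existence of $\Sigma_E$ is weakened to nonfocality, or if $C^2$ is weakened to twice differentiable. Both examples are plane curves, and become infinite dimensional on taking a product with $l_2$.

Let $M$ be the graph of a $C^1$ function $\eta$ with $\eta(0)=\eta'(0)=0$ and $\eta(\pm b)=1$, where $b>0$. Let $Y=(\pm b,1)$ with equal probabilities, $a=(-b,1)$ and $\delta^2=b^2+1$. Then $\mu=(0,1)$ and $\bar Y_n=(t_n,1)$, where $Z_n=\sqrt n\,t_n/b\to_d\mathcal N(0,1)$. Write $P(t,1)=(u(t),\eta(u(t)))$. In both examples $u$ is continuous at $0$ with $u(0)=0$, so $\varphi(\mu_E)=\delta^2$. Also, with probability tending to one, $t_n\ne0$ and $P$ is differentiable at $\bar Y_n$ with $u'(t_n)>0$. The function $G(u)=\|(u,\eta(u))-a\|^2$ has $G'(0)=2b>0$, so \eqref{T} and \eqref{grad} give
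\begin{equation}\label{ratio}
T_n=\frac{\sqrt n\,\{G(u(t_n))-G(0)\}}{|G'(u(t_n))|\,u'(t_n)\sqrt{b^2-t_n^2}}
=Z_n\,\frac{u(t_n)}{t_nu'(t_n)}\,(1+o_p(1)).
\end{equation}

\begin{example}
Take $\eta(u)=u^2/2$ and $b=\sqrt2$. The squared distance from $(t,1)$ to $(u,\eta(u))$ is $u^4/4-2tu+t^2+1$. Its unique minimizer is $u(t)=(2t)^{1/3}$, so $X$ is nonfocal, but $P$ is not differentiable at $\mu$. For $t\ne0$ the minimum is nondegenerate, so \eqref{qg} holds at $(t,1)$ and $P$ is differentiable there. The ratio in \eqref{ratio} equals $3$, and $T_n\to_d\mathcal N(0,9)$.

The geometry of this example is classical, see \cite[Example 2]{LS}. The slow rate of the sample mean is the phenomenon called smeariness; see Eltzner and Huckemann (2019) \cite{EH}.
\end{example}

\begin{example}\label{ex:c2}
Take $b=3$. Let $D$ be the set of numbers $3l/n\in(-\frac14,\frac14)$ with integers $n\ge1$ and $0<|l|\le n^{3/4}$. Then $\Pr(t_n\in D)\to1$, and $D$ accumulates only at $0$. Choose disjoint intervals $[t-r_t,t+r_t]$, $t\in D$, with $0<r_t\le t^2$. Choose a smooth $\beta$ supported in $[-1,1]$, with $\beta(0)=\beta'(0)=0$ and $\beta''(0)=\max|\beta''|=\frac12$. Put
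\[
\eta(u)=\sum_{t\in D}r_t^2\,\beta\Bigl(\frac{u-t}{r_t}\Bigr),\qquad |u|\le2,
\]
and extend $\eta$ smoothly so that $\eta(\pm3)=1$. Then $\eta$ is smooth away from $0$, $\eta(u)=O(u^4)$ and $\eta'(u)=O(u^2)$. So $\eta$ is twice differentiable everywhere.

For $|t|<\frac12$ and $|y-1|<\frac14$, the points of $M$ nearest to $(t,y)$ have $|u|<2$ and satisfy
\[
u+(\eta(u)-y)\,\eta'(u)=t .
\]
The left side vanishes at $u=0$, and its derivative $1+\eta'^2+(\eta-y)\eta''$ exceeds $\frac13$ on $[-2,2]$. So the solution is unique, $|u|\le3|t|$, and $P(t,y)=(t,0)+O(t^2)$. Hence $\Sigma_E$ exists and $\sigma>0$. However, for $t\in D$ the equation gives $u(t)=t$ and $u'(t)=2$, and $P$ is smooth near $(t,1)$. By \eqref{ratio}, $T_n\to_d\mathcal N(0,\frac14)$.
\end{example}

\section{Discussion}

Neighborhood hypotheses were adopted in \cite{EPR} because they reduce an infinite dimensional testing problem to one real parameter. Making this reduction at the start of the proof removes the need for infinite dimensional limit theory. The form of $\varphi$ played no role beyond continuity of its gradient. The same argument therefore gives a studentized limit law for any $C^1$ real function of the extrinsic mean whose asymptotic variance is positive.

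\end{document}
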